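# Attainable sets of directions of maximal tail dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximal tail concordance measure (MTCM) of a $d$-dimensional copula is the largest tail mass of a lower box of unit volume, and its maximizers are read as stress directions. The range of a unique maximizer at a given value of the MTCM is known. This paper asks which directions can be maximizers together. We attach an explicit volume $\kappa(K)$ to every non-empty compact set $K$ of directions. For each $\eta\in(0,1/\kappa(K))$ we construct a survival extreme value copula with MTCM $\eta$ whose set of maximizers is exactly $K$. For $d\le3$ the value $1/\kappa(K)$ cannot be exceeded, and we determine all attainable pairs $(\eta,K)$. For every $d\ge4$ it can be exceeded for some $K$, and the worst-case factor lies between $e^{d-o(d)}$ and $4^{d-2}$. For the regions used to localize the maximizers, we find the exact threshold in every dimension in terms of a Laguerre polynomial. As an application, we obtain the joint range of the tail dependence coefficient, the MTCM and a unique maximizing direction.

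## 1 Introduction

Joint extremes of a random vector with continuous margins are governed by the corners of its copula. For a copula $C$ of dimension $d\ge2$, the lower corner is described by the *tail copula* (Schmidt and Stadtmüller, 2006)
$$\Lambda(x;C)=\lim_{t\downarrow0}\frac{C(tx)}{t},\qquad x\in(0,\infty)^d .$$
All copulas in this paper are assumed to admit this limit. Its value $\lambda(C)$ at $\mathbf 1=(1,\dots,1)$ is the *tail dependence coefficient (TDC)*, which goes back to Sibuya (1960).

To account for other directions, Koike, Kato and Hofert (2023) for $d=2$, and Koike, Hofert and Tsunekawa (2026a) for general $d$, studied the *maximal tail concordance measure (MTCM)* and its set of maximizers,
$$\lambda^*(C)=\max_{b\in\mathcal B}\Lambda(b;C),\qquad \mathcal B^*(C)=\operatorname*{argmax}_{b\in\mathcal B}\Lambda(b;C),$$
where $\mathcal B=\{b\in(0,\infty)^d:b_1\cdots b_d=1\}$. Koike et al. (2026a, Proposition 2) showed that, if $\lambda^*(C)=\eta>0$, then $\mathcal B^*(C)$ is compact and
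$$\mathcal B^*(C)\subseteq\mathcal B_{\ge\eta}:=\{b\in\mathcal B:\min_j b_j\ge\eta\}.\tag{1}$$
They also showed that each point of $\mathcal B_{\ge\eta}$ is the unique maximizer for some copula with MTCM $\eta$. Thus (1) is sharp for one direction at a time.

We ask how far this result extends from points to sets. It turns out that every non-empty compact subset of $\mathcal B$ is the set of maximizers for some copula, but that a large set forces a small MTCM. For $d=2$, the inclusion (1) is the only restriction. For $d\ge3$ there are further restrictions, which we determine completely for $d=3$ and up to a factor $4^{d-2}$ in the MTCM for $d\ge4$. In every dimension, a copula with MTCM $\eta>0$ can have all points of $\mathcal B_{\ge r}$, $r\in(0,1]$, as maximizers if and only if
$$\eta\sum_{k=0}^{d-2}\binom{d-2}{k}\frac{\{\log(1/r)\}^k}{k!}\le r .$$
The inclusion (1) accounts only for the term $k=0$.

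Our question is a compatibility problem, like those for extremal coefficients (Schlather and Tawn, 2002) and for matrices of TDCs (Embrechts, Hofert and Wang, 2016). The effect of multiple maximizers on the paths of Furman, Su and Zitikis (2015) is discussed in Koike et al. (2026b, Remark 2), and Hofert and Pang (2026) study the MTCM of compound copulas. We know of no earlier description of the attainable sets beyond singletons.

Three tools in the proofs come from elsewhere. The construction uses the tropical nearest point map (Cohen, Gaubert and Quadrat, 2004; Develin and Sturmfels, 2004, Section 3). It also uses the classical way of writing a closed set as the zero set of a sum of bump functions, a result due to Whitney. The bound $4^{d-2}$ follows the second moment method of multiparameter potential theory; compare Khoshnevisan and Shi (1999).

Section 2 defines the volume $\kappa$ and constructs copulas with prescribed maximizers. Section 3 shows how far the construction can be improved, and Section 4 treats the regions $\mathcal B_{\ge r}$. Section 5 contains applications and Section 6 concludes. The proofs are in Appendix A.

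## 2 Copulas with prescribed maximizers

Write $E=(0,\infty)^d$, $(0,x]=\prod_j(0,x_j]$ and $g(x)=(x_1\cdots x_d)^{1/d}$. Inequalities, products, ratios, minima $\wedge$ and maxima $\vee$ of vectors are componentwise. Let $\mathcal K$ be the class of non-empty compact subsets of $\mathcal B$, and let $\operatorname{cone}K=\{tb:t>0,\ b\in K\}$.

For $\eta>0$ and $K\in\mathcal K$, we call $(\eta,K)$ *attainable* if $\lambda^*(C)=\eta$ and $\mathcal B^*(C)=K$ for some copula $C$. Tail copulas are $1$-homogeneous, so this means that $\Lambda(\cdot;C)\le\eta g$ on $E$, with equality exactly on $\operatorname{cone}K$.

**Definition 1 (Capacity of a set of directions).** For $K\in\mathcal K$ and $j=1,\dots,d$, let
$$\kappa_j(K)=\operatorname{vol}_{d-1}\Bigl(\,\bigcup_{b\in K}\ \prod_{i\ne j}\bigl(0,(b_i/b_j)^{1/d}\bigr]\Bigr).$$
The *capacity* of $K$ is $\kappa(K)=\max_j\kappa_j(K)$.

Volumes of this kind are known as hypervolume indicators in multiobjective optimization (Zitzler and Thiele, 1999). For one and two directions,
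$$\kappa_j(\{b\})=\frac1{b_j},\qquad \kappa_j(\{b,b'\})=\frac1{b_j}+\frac1{b'_j}-g\Bigl(\frac b{b_j}\wedge\frac{b'}{b'_j}\Bigr).\tag{2}$$

The next notion is needed only for the boundary case $\eta\kappa(K)=1$. Put
$$K_j=\{b/b_j:b\in K\},\qquad D_j(K)=\bigcup_{s\in K_j}(0,s].$$

**Definition 2 (Corners).** A point of $\{x\in E:x_j=1\}$ is *flat* if it has a rectangular neighborhood in this hyperplane on which, for some $i\ne j$, the indicator of $D_j(K)$ does not depend on $x_i$. The other points of the hyperplane are the *$j$-corners* of $K$. We call $K$ *$j$-saturated* if all its $j$-corners lie in $K_j$.

For $d=3$ and finite $K$, the section of $D_j(K)$ at $x_j=1$ is bounded by a staircase, and the $j$-corners are its outer and inner corners. Our main condition on $(\eta,K)$ is that, for every $j$,
$$\eta\kappa_j(K)<1,\qquad\text{or}\qquad \eta\kappa_j(K)=1\ \text{ and $K$ is $j$-saturated}.\tag{3}$$

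**Theorem 1 (Prescribed maximizers).** Let $d\ge2$, $K\in\mathcal K$ and $\eta>0$.

(i) If $\eta\kappa(K)\le1$, there is a copula $C$ with $\lambda^*(C)=\eta$ and $K\subseteq\mathcal B^*(C)$.

(ii) If (3) holds for every $j$, there is a copula $C$ with $\lambda^*(C)=\eta$ and $\mathcal B^*(C)=K$.

In both cases $C$ can be taken to be the survival copula of an extreme value copula. If $K$ is invariant under permutations of the coordinates, $C$ can in addition be taken to be exchangeable.

Thus a Cantor set, a closed curve or a set with interior in $\mathcal B$ can be the set of maximizers. A singleton $\{b\}$ is $j$-saturated for every $j$. By (2), condition (3) then reads $\eta\le\min_jb_j$, and we recover the range found by Koike et al. (2026a).

**Remark 1 (Instability of the direction).** Koike et al. (2026a, Proposition 2(vi)) show that maximizers converge along with the tail copulas if the limit has a unique maximizer. Now let $C$ attain $(\eta,K)$, and take any sequence $(b^n)$ in $K$. By their Proposition 3, the survival Marshall–Olkin copula $M_n$ with tail copula $\eta\min_j(x_j/b^n_j)$ attains $(\eta,\{b^n\})$. So does $(1-1/n)C+M_n/n$, whose tail copula converges to that of $C$. Without uniqueness in the limit, unique maximizers can therefore follow an arbitrary sequence in $K$.

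## 3 Upper bounds on the MTCM

### 3.1 Capacity bounds and the case $d\le3$

We call $K$ *tropically convex* if $\operatorname{cone}K$ is closed under $\wedge$. In logarithmic coordinates this is the notion of Develin and Sturmfels (2004).

**Theorem 2 (Capacity bounds).** Let $C$ be a $d$-dimensional copula with $\lambda^*(C)=\eta>0$, and let $K\in\mathcal K$.

(i) Suppose that $K\subseteq\mathcal B^*(C)$. If $d\le3$, or $K$ has at most two points, or $K$ is tropically convex, then $\eta\kappa(K)\le1$.

(ii) If $\Lambda(\cdot;C)\ge t>0$ on $K$, then $\kappa(K)\le4^{d-2}\eta/t^2$. In particular, $\eta\kappa(K)\le4^{d-2}$ whenever $K\subseteq\mathcal B^*(C)$.

Part (i) shows that Theorem 1(i) is optimal in the three listed cases. Part (ii) also limits the size of sets of nearly maximizing directions. In dimensions two and three, the boundary case can be settled too.

**Theorem 3 (Attainable pairs for $d\le3$).** Let $d\in\{2,3\}$, $K\in\mathcal K$ and $\eta>0$. Then $(\eta,K)$ is attainable if and only if (3) holds for every $j$. For $d=2$, this is equivalent to $K\subseteq\mathcal B_{\ge\eta}$.

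**Example 1 (Three directions can force a fourth).** Let $d=3$ and $r\in(0,1)$, and let $K$ consist of the three permutations of $(r,r,r^{-2})$. The inclusion (1) requires only $\eta\le r$. For each $j$, the union in Definition 1 is
$$\bigl((0,1/r]\times(0,1]\bigr)\cup\bigl((0,1]\times(0,1/r]\bigr).$$
Its area is $2/r-1$, and its inner corner corresponds to $\mathbf 1\notin K$. Hence $(\eta,K)$ is attainable if and only if $\eta<r/(2-r)$. At $\eta=r/(2-r)$ the three directions can still be maximizers, but the diagonal is then a maximizer as well.

### 3.2 Higher dimensions

Let $\gamma_d$ be the supremum of $\eta\kappa(K)$ over all attainable pairs in dimension $d$. It measures by how much any construction can improve on Theorem 1, and $\gamma_2=\gamma_3=1$ by Theorem 3. Write $e_k(u)=\sum_{i=0}^ku^i/i!$.

**Theorem 4 (Exponential gap).** Let $d\ge4$, and let $u_d$ be the unique positive solution of $e_{d-2}(u)=d\,u^{d-2}/(d-2)!$. Then
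$$1<\Bigl(1-\frac1d\Bigr)^{d-2}e_{d-2}(u_d)\le\gamma_d\le4^{d-2}.$$
In particular, $\gamma_4\ge1+\sqrt7/4$ and $\liminf_{d\to\infty}\gamma_d^{1/d}\ge e$.

Thus the characterization in Theorem 3 fails in every dimension $d\ge4$. Moreover, the factor $4^{d-2}$ in Theorem 2 cannot be replaced by a subexponential one.

## 4 Exact threshold for the regions $\mathcal B_{\ge r}$

In logarithmic coordinates, $\mathcal B_{\ge r}$ is a regular simplex centered at the origin, with size proportional to $\log(1/r)$. Its capacity can be expressed through the Laguerre polynomials $L_m(x)=\sum_{k=0}^m\binom mk(-x)^k/k!$.

**Theorem 5 (Laguerre threshold).** Let $d\ge2$, $r\in(0,1]$ and $\eta>0$. The following are equivalent.

(i) The pair $(\eta,K)$ is attainable for every non-empty compact $K\subseteq\mathcal B_{\ge r}$.

(ii) Some copula $C$ satisfies $\lambda^*(C)=\eta$ and $\mathcal B_{\ge r}\subseteq\mathcal B^*(C)$.

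(iii) $\eta\le r/L_{d-2}(\log r)$.

For $d=3$ the threshold is $r/\{1+\log(1/r)\}$. Taking $r=\eta$ shows that the inclusion (1) is strict for every copula with $d\ge3$ and $0<\eta<1$.

The difference grows with the dimension. Fix $\eta\in(0,1)$ and let $r_d(\eta)$ be the smallest $r$ satisfying (iii). Since $L_{d-2}(-c/d)\to\sum_{k\ge0}c^k/(k!)^2$ for each $c\ge0$, monotonicity gives
$$d\log\frac1{r_d(\eta)}\to c_\eta,\qquad\text{where } c_\eta>0 \text{ solves }\sum_{k\ge0}\frac{c_\eta^k}{(k!)^2}=\frac1\eta .$$
A single maximizer can lie anywhere in a simplex of size $\log(1/\eta)$. The largest homothetic simplex with the same center that can consist of maximizers has size only of order $1/d$.

## 5 Application to the TDC and to exchangeable copulas

Since $\lambda(C)\le\lambda^*(C)$, all maximizers lie in $\mathcal B_{\ge\lambda(C)}$, and Koike et al. (2026a, Section 5.1) use this region for numerical optimization. One might hope that knowledge of the TDC allows a smaller region. The set $K=\{\mathbf 1,b\}$ decides this question. We omit the case $b=\mathbf 1$, in which the TDC equals the MTCM.

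**Corollary 1 (Joint range of the TDC, the MTCM and the direction).** Let $d\ge2$, $b\in\mathcal B\setminus\{\mathbf 1\}$ and $\eta>0$. A copula $C$ with $\lambda(C)=\lambda$, $\lambda^*(C)=\eta$ and $\mathcal B^*(C)=\{b\}$ exists if and only if
$$\frac{\eta}{\max_jb_j}\le\lambda<\eta\le\min_jb_j .$$

Let $\lambda\in(0,1)$. Choosing $\eta$ slightly above $\lambda$ shows that every $b\neq\mathbf 1$ with $\min_jb_j>\lambda$ is the unique maximizer for some copula with TDC $\lambda$. Hence no closed search region smaller than $\mathcal B_{\ge\lambda}$ is valid for all such copulas.

For an exchangeable copula, a unique maximizer must be $\mathbf 1$ (Koike et al., 2026a, Proposition 2(i)). The next result gives the trivariate range when uniqueness is dropped.

**Corollary 2 (Exchangeable trivariate copulas).** Let $d=3$, $\eta>0$ and $b\in\mathcal B$ with $b_1\le b_2\le b_3$. An exchangeable copula $C$ with $\lambda^*(C)=\eta$ and $b\in\mathcal B^*(C)$ exists if and only if
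$$\eta\le\Bigl\{\frac2{b_1}-\Bigl(\frac{b_2}{b_1}\Bigr)^{2/3}\Bigr\}^{-1}.$$

**Example 2 (Sea-level models).** Two of the models of Tawn (1990) have markedly off-diagonal maximizers. Their MTCMs and directions below are taken from Koike et al. (2026a, Table 2). The last two columns are computed from these rounded values.

| Model | $\eta$ | Maximizer | Bound in Corollary 2 | $r_3(\eta)$ |
|---|---|---|---|---|
| I-2 | 0.372 | (0.630, 0.630, 2.520) | 0.460 | 0.577 |
| I-3 | 0.266 | (1.337, 1.337, 0.559) | 0.559 | 0.468 |

In both cases, an exchangeable copula can have the same MTCM and the same direction among its maximizers. These values therefore establish non-exchangeability only together with further information, such as uniqueness. In logarithmic coordinates, the triangle $\mathcal B_{\ge r_3(\eta)}$ covers about 31% and 33% of $\mathcal B_{\ge\eta}$, respectively.

## 6 Conclusion

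Every non-empty compact set $K$ of directions is the set of maximizers for some copula, and its capacity governs how large the MTCM can then be. The supremum of the possible values is $1/\kappa(K)$ for all $K$ when $d\le3$. The same holds in every dimension for pairs of directions and for tropically convex sets, including $\mathcal B_{\ge r}$. For general $K$ and $d\ge4$, we have determined this supremum only up to the factor $4^{d-2}$. The exact exponential growth rate of $\gamma_d$, which lies between $e$ and $4$, remains open.

## References

Cohen, G., Gaubert, S. and Quadrat, J.-P. (2004). Duality and separation theorems in idempotent semimodules. *Linear Algebra and its Applications*, 379:395–422.

Develin, M. and Sturmfels, B. (2004). Tropical convexity. *Documenta Mathematica*, 9:1–27.

Embrechts, P., Hofert, M. and Wang, R. (2016). Bernoulli and tail-dependence compatibility. *Annals of Applied Probability*, 26:1636–1658.

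Furman, E., Su, J. and Zitikis, R. (2015). Paths and indices of maximal tail dependence. *ASTIN Bulletin*, 45:661–678.

Hardy, G. H., Littlewood, J. E. and Pólya, G. (1952). *Inequalities*, 2nd edition. Cambridge University Press.

Hofert, M. and Pang, Z. (2026). Compound copulas: A unifying theory for major dependence model constructions. arXiv:2612.09772.

Jaworski, P. (2006). On uniform tail expansions of multivariate copulas and wide convergence of measures. *Applicationes Mathematicae*, 33:159–184.

Khoshnevisan, D. and Shi, Z. (1999). Brownian sheet and capacity. *Annals of Probability*, 27:1135–1159.

Koike, T., Hofert, M. and Tsunekawa, H. (2026a). Measuring multivariate maximal tail dependence. arXiv:2605.25766.

Koike, T., Hofert, M. and Tsunekawa, H. (2026b). Tail copula representation of path-based maximal tail dependence. arXiv:2604.05985.

Koike, T., Kato, S. and Hofert, M. (2023). Measuring non-exchangeable tail dependence using tail copulas. *ASTIN Bulletin*, 53:466–487.

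Schlather, M. and Tawn, J. (2002). Inequalities for the extremal coefficients of multivariate extreme value distributions. *Extremes*, 5:87–102.

Schmidt, R. and Stadtmüller, U. (2006). Non-parametric estimation of tail dependence. *Scandinavian Journal of Statistics*, 33:307–335.

Sibuya, M. (1960). Bivariate extreme statistics, I. *Annals of the Institute of Statistical Mathematics*, 11:195–210.

Tawn, J. A. (1990). Modelling multivariate extreme value distributions. *Biometrika*, 77:245–253.

Zitzler, E. and Thiele, L. (1999). Multiobjective evolutionary algorithms: A comparative case study and the strength Pareto approach. *IEEE Transactions on Evolutionary Computation*, 3:257–271.

## Appendix A: Proofs

A Borel measure $\mu$ on $E$ is called *homogeneous* if it is finite on all boxes $(0,x]$ and $\mu(tA)=t\mu(A)$ for all $t>0$ and Borel sets $A$. Let $\nu_0$ be the homogeneous measure with $\nu_0(0,x]=g(x)$. It is Lebesgue measure in the coordinates $u_i=x_i^{1/d}$, so
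$$\kappa_j(K)=\nu_0(D_j(K)).$$

### A.1 Theorem 1

The first lemma is standard (see, e.g., Jaworski, 2006). We include a proof to identify the copula.

**Lemma 1.** A function $\Lambda$ on $E$ is a tail copula if and only if $\Lambda(x)=\nu(0,x]$ for a homogeneous measure $\nu$ with $w_j:=\nu\{z:z_j\le1\}\le1$ for all $j$. In that case, $\Lambda$ is the tail copula of a survival extreme value copula, which is exchangeable if $\nu$ is permutation invariant.

*Proof.* A tail copula is continuous, $d$-increasing and $1$-homogeneous, and it satisfies $0\le\Lambda(x)\le\min_jx_j$. It is therefore the distribution function of a homogeneous measure, and $w_j=\sup\{\Lambda(x):x_j=1\}\le1$.

Conversely, let $(Z_k)$ be a Poisson process with intensity $\nu$. Independently, let $T_1,\dots,T_d$ be independent exponential variables with rates $1-w_j$, where rate zero means $T_j=\infty$. Put $X_j=\min\{T_j,\inf_kZ_{kj}\}$. Then $\mathbb P(X_j>x_j\text{ for all }j)=e^{-\ell(x)}$ for $x\in[0,\infty)^d$, where
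$$\ell(x)=\nu\Bigl(\bigcup_j\{z_j\le x_j\}\Bigr)+\sum_j(1-w_j)x_j .$$
Each $X_j$ is standard exponential and $\ell$ is $1$-homogeneous. Hence the distribution function of $(e^{-X_1},\dots,e^{-X_d})$ is an extreme value copula.

By inclusion–exclusion, its survival copula has tail copula $\sum_{S\ne\emptyset}(-1)^{|S|-1}\ell(x_S)$, where $x_S$ is $x$ with the coordinates outside $S$ set to zero. The linear terms cancel because $d\ge2$. The other terms sum to $\nu(0,x]$. ∎

**Lemma 2.** Let $K\in\mathcal K$ and let $\mu$ be a homogeneous measure. There is a homogeneous measure $\nu$ such that $\nu(0,x]\le\mu(0,x]$ on $E$, with equality on $\operatorname{cone}K$, and $\nu\{z_j\le1\}=\mu(D_j(K))$ for all $j$.

*Proof.* Let $\nu$ be the image of $\mu$ under the tropical nearest point map $\pi:E\to E$ given by
$$\pi_j(z)=\min_{b\in K}\ \max_{1\le i\le d}\frac{b_jz_i}{b_i}.$$
This map is continuous, nondecreasing and $1$-homogeneous. Taking $i=j$ gives $\pi(z)\ge z$. Thus $\pi(z)\le x$ implies $z\le x$, and so $\nu(0,x]\le\mu(0,x]$.

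If $x=tb$ with $b\in K$, then using this $b$ in the minimum gives $\pi(x)=x$. In this case $z\le x$ also implies $\pi(z)\le x$, which gives equality. Finally, $\pi_j(z)\le1$ if and only if $z\le b/b_j$ for some $b\in K$, that is, $z\in D_j(K)$. ∎

The last step also shows that $D_j(K)$ is closed in $E$.

*Proof of Theorem 1.* (i) Apply Lemma 2 to $\mu=\eta\nu_0$. Then $\nu(0,x]\le\eta g(x)$, with equality on $\operatorname{cone}K$, and $\nu\{z_j\le1\}=\eta\kappa_j(K)\le1$. Lemma 1 gives the copula.

(ii) Choose smooth functions $\phi_k\ge0$, $k\ge1$, on $\mathcal B$ with compact supports in $\mathcal B\setminus K$, such that the sets $\{\phi_k>0\}$ cover $\mathcal B\setminus K$. Extend them to $E$ by $1$-homogeneity, and put
$$h_k=\frac{\partial_1\cdots\partial_d\,\phi_k}{\partial_1\cdots\partial_d\,g}.$$
The denominator is the positive density of $\nu_0$. The function $h_k$ is continuous and $0$-homogeneous, and its restriction to $\mathcal B$ has compact support. After multiplying $\phi_k$ by a positive constant, we may therefore assume that $|h_k|\le2^{-k}$.

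We have $\int_{(0,x]}h_k\,d\nu_0=\phi_k(x)$. To see this, integrate over $\prod_i(\delta,x_i]$ and let $\delta\downarrow0$. The terms from all vertices other than $x$ vanish in the limit, because $\phi_k/g$ is bounded.

For $\varepsilon\in(0,1)$, let $\mu$ have the positive density $\eta(1-\varepsilon\sum_kh_k)$ with respect to $\nu_0$. Then $\mu$ is homogeneous, and dominated convergence gives
$$\mu(0,x]=\eta\Bigl\{g(x)-\varepsilon\sum_k\phi_k(x)\Bigr\}.$$
This is at most $\eta g(x)$, with equality exactly on $\operatorname{cone}K$. The same is then true for the measure $\nu$ of Lemma 2. By Lemma 1, it remains to ensure that $\mu(D_j(K))\le1$ for every $j$.

If $\eta\kappa_j(K)<1$, this holds for small $\varepsilon$, since $\mu\le(1+\varepsilon)\eta\nu_0$. Otherwise $\eta\kappa_j(K)=1$ and $K$ is $j$-saturated. The set $D_j(K)$ is the product of $(0,1]$ in coordinate $j$ with its section $D'$ at $x_j=1$. For fixed values of the other coordinates, $\phi_k$ and its derivatives vanish when $x_j$ is small. Integrating over $x_j$ gives
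$$\int_{D_j(K)}h_k\,d\nu_0=\int_{D'}\Bigl(\prod_{i\ne j}\partial_i\Bigr)\phi_k\Big|_{x_j=1}\ \prod_{i\ne j}dx_i .\tag{4}$$

The restriction of $\phi_k$ to $\{x_j=1\}$ has compact support disjoint from $K_j$, so all points of this support are flat. A partition of unity splits the restriction into finitely many smooth functions. Each is compactly supported in an open rectangle on which the indicator of $D'$ does not depend on some $x_i$. Integrating first over that $x_i$ shows that each contributes zero to (4). Hence $\mu(D_j(K))=\eta\kappa_j(K)=1$.

If $K$ is permutation invariant, average $\nu$ over all permutations before applying Lemma 1. This preserves the required properties in both (i) and (ii). ∎

### A.2 Theorem 2

*Proof of Theorem 2.* Let $\nu$ be the measure associated with $\Lambda=\Lambda(\cdot;C)$ by Lemma 1, and fix $j$. For a non-empty finite set $F\subseteq K_j$, write $D(F)=\bigcup_{s\in F}(0,s]$. Then
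$$\nu(D(F))\le1,\qquad\sup_F\nu_0(D(F))=\kappa_j(K).\tag{5}$$
The inequality holds because $D(F)\subseteq\{z_j\le1\}$. For the equality, let $\theta\in(0,1)$. By compactness, there is a finite $F$ such that every $x\in K_j$ satisfies $\theta x\le s$ for some $s\in F$. Then $\theta D_j(K)\subseteq D(F)$, so $\nu_0(D(F))\ge\theta\kappa_j(K)$.

(i) The function $\Delta=\eta g-\Lambda$ is nonnegative and vanishes on $\operatorname{cone}K$. If $K$ is tropically convex, every intersection of boxes $(0,s]$, $s\in F$, is a box with upper vertex in $\operatorname{cone}K$. Inclusion–exclusion gives $\nu(D(F))=\eta\nu_0(D(F))$, and (5) yields the claim.

In the other cases, list the maximal points of $F$ as $s^1,\dots,s^N$. If $d=2$ or $|K|\le2$, then $N\le2$. If $d=3$, order the points so that one of the two coordinates other than $j$ increases and the other decreases. In each case,
$$(0,s^{k+1}]\cap\bigcup_{l\le k}(0,s^l]=(0,s^k\wedge s^{k+1}].$$
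Adding the boxes one at a time, for both $\nu$ and $\eta\nu_0$, we obtain
$$\nu(D(F))=\eta\nu_0(D(F))+\sum_{k=1}^{N-1}\Delta(s^k\wedge s^{k+1}).\tag{6}$$
Since $\Delta\ge0$, (5) gives $\eta\kappa_j(K)\le1$.

(ii) For $s\in F$, let $v_s$ be the indicator of $(0,s]$ divided by $g(s)$. Let $V$ be the element of least $L^2(\nu_0)$-norm in the convex hull of these functions, and put $q=\int V^2d\nu_0>0$. Minimality gives
$$\int Vv_s\,d\nu_0\ge q,\qquad s\in F.\tag{7}$$

By assumption, $\int v_s\,d\nu=\Lambda(s)/g(s)\ge t$, so $\int V\,d\nu\ge t$. The function $V^2$ is a nonnegative combination of indicators of boxes $(0,x]$. Hence $\Lambda\le\eta g$ implies $\int V^2d\nu\le\eta q$. The Cauchy–Schwarz inequality and (5) now give
$$t^2\le\nu(D(F))\,\eta q\le\eta q.\tag{8}$$

Pass to the coordinates $u_i=x_i^{1/d}$ and drop $u_j\in(0,1]$, on which $V$ does not depend. Then $V$ is a componentwise nonincreasing function of $n=d-1$ variables, which we relabel $u_1,\dots,u_n$, and $\nu_0$ is Lebesgue measure. Let $A_i$ be the operator that averages the $i$th variable over $(0,u_i]$.

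The function $A_1\cdots A_nV$ is nonincreasing. By (7), it is at least $q$ at the points of $F$, and hence on all of $D(F)$. Put $U=A_2\cdots A_nV$, with $U=V$ if $n=1$. A non-empty section of $D(F)$ parallel to the first axis is an interval $(0,a]$ on which the average of $U$ is at least $q$. The integral of $U^2$ over this section is therefore at least $aq^2$.

Hardy's inequality (Hardy et al., 1952, Theorem 327) states that each $A_i$ has norm at most $2$ on $L^2$. Consequently,
$$q^2\nu_0(D(F))\le\int U^2\le4^{n-1}\int V^2=4^{d-2}q .$$
With (8), this gives $\nu_0(D(F))\le4^{d-2}\eta/t^2$. The claim follows from (5). ∎

### A.3 Theorem 3

*Proof of Theorem 3.* Sufficiency is Theorem 1(ii). Conversely, let $C$ attain $(\eta,K)$. Theorem 2(i) gives $\eta\kappa_j(K)\le1$ for every $j$.

If $d=2$, the section of $D_j(K)$ at $x_j=1$ is an interval. Its right endpoint is the only $j$-corner and lies in $K_j$, so every $K\in\mathcal K$ is $j$-saturated. Since $\kappa_j(K)=\max_{b\in K}1/b_j$, both assertions follow.

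Let $d=3$, and suppose that $\eta\kappa_j(K)=1$ while some $j$-corner $c$ lies outside $K_j$. We may take $j=3$. Since $\mathcal B^*(C)=K$, the function $\Delta$ of Section A.2 satisfies $\Delta(c)>0$. We use two facts about $c$.

(a) No $s\in K_3$ has both $s_1>c_1$ and $s_2>c_2$. Otherwise the indicator of $D_3(K)$ would be constant near $c$ in the plane $x_3=1$.

(b) Some $s'\in K_3$ has $s'_1\ge c_1$ and $s'_2=c_2$. Otherwise, by compactness, there would be $\delta>0$ such that every $s\in K_3$ with $s_1\ge c_1-\delta$ and $s_2\ge c_2-\delta$ has $s_2\ge c_2+\delta$. On the square $|x_1-c_1|<\delta$, $|x_2-c_2|<\delta$, the indicator would then not depend on $x_2$.

As $c\notin K_3$, the point in (b) has $s_1'>c_1$. By symmetry, some $s''\in K_3$ has $s''_1=c_1$ and $s''_2>c_2$.

Let $F\subseteq K_3$ be finite and contain $s'$ and $s''$. By (a), a maximal point of $F$ above $s''$ has first coordinate $c_1$, and a maximal point above $s'$ has second coordinate $c_2$. Again by (a), these two maximal points are consecutive. Their minimum is $c$, so (5) and (6) give $1\ge\eta\nu_0(D(F))+\Delta(c)$. Taking the supremum over $F$ yields $1\ge1+\Delta(c)$, a contradiction. ∎

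### A.4 Theorem 4

The following formula is also used for Theorem 5.

**Lemma 3.** Fix $j$. Let $\mu$ be a measure on $E$ with $\mu(0,x]=f(\log g(x))$ whenever $x_j=1$, where $f\in C^{d-2}(\mathbb R)$ and $f^{(d-2)}$ is locally Lipschitz. For $a\in\mathbb R$ and $T\ge0$, put $\sigma=(d-1)a+T$ and
$$D=\Bigl\{x\in E:\ x_j\le1,\ \sum_{i\ne j}\max\{d^{-1}\log x_i,\,a\}\le\sigma\Bigr\}.$$
Then
$$\mu(D)=\sum_{k=0}^{d-2}\binom{d-2}k\frac{T^k}{k!}f^{(k)}(\sigma).$$

*Proof.* Put $n=d-1$ and $y_i=d^{-1}\log x_i-a$ for $i\ne j$. Split $\{x_j\le1\}$ according to the set $I=\{i:y_i>0\}$. If $|I|=k\ge1$, the variables $(y_i)_{i\in I}$ have density $f^{(k)}(na+\sum_{i\in I}y_i)$ on the corresponding part. The portion of $D$ in this part has mass
$$J_k=\int_0^Tf^{(k)}(na+y)\frac{y^{k-1}}{(k-1)!}\,dy .$$
For $I=\emptyset$ the mass is $J_0=f(na)$. Integration by parts gives $J_k+J_{k+1}=f^{(k)}(\sigma)T^k/k!$ for $0\le k\le n-1$. By Pascal's rule,
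$$\mu(D)=\sum_{k=0}^n\binom nkJ_k=\sum_{k=0}^{n-1}\binom{n-1}k(J_k+J_{k+1}),$$
which is the claim. ∎

*Proof of Theorem 4.* The upper bound is Theorem 2(ii). Put $m=d-2$ and $\beta=d/(d-1)$. The function $e_m(u)/u^m$ decreases strictly from $\infty$ to $1/m!$, so $u_d$ is well defined.

*Step 1: a measure whose distribution function touches $g$ along a hypersurface.* Let $\mu_1$ be the image of Lebesgue measure on $(0,\infty)^{d-1}$ under
$$(v_2,\dots,v_d)\mapsto(v_2\cdots v_d,\ v_2^{d-1},\dots,v_d^{d-1}).$$
It is homogeneous. With $p=(x_2\cdots x_d)^{1/(d-1)}$ and independent standard uniform variables $U_i$, we have $\mu_1(0,x]=p\,\mathbb P(U_2\cdots U_d\le x_1/p)$. Moreover, $\mathbb P(U_2\cdots U_d\le e^{-u})=e^{-u}e_m(u)$ for $u\ge0$. Writing $\sigma=\log\{g(x)/x_1\}$, so that $p/x_1=e^{\beta\sigma}$, we obtain
$$\mu_1(0,x]=x_1f(\sigma)=g(x)e^{-\sigma}f(\sigma),\qquad f(\sigma)=\begin{cases}e^{\beta\sigma},&\sigma\le0,\\ e_m(\beta\sigma),&\sigma>0.\end{cases}$$
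Here $f\in C^m(\mathbb R)$, and $f^{(m)}(\sigma)=\beta^m\min\{e^{\beta\sigma},1\}$ is Lipschitz.

The function $e^{-\sigma}f(\sigma)$ increases for $\sigma\le0$. For $u=\beta\sigma>0$, its derivative has the sign of
$$\beta e_{m-1}(u)-e_m(u)=(\beta-1)\Bigl\{e_m(u)-\frac{d\,u^m}{m!}\Bigr\}.\tag{9}$$
It is therefore maximized at $\sigma_0=u_d/\beta$. Put $\mu=e^{\sigma_0}\mu_1/f(\sigma_0)$. Then $\mu(0,x]\le g(x)$, with equality when $g(x)/x_1=e^{\sigma_0}$.

*Step 2: a large compact piece of the hypersurface.* For $T>0$, put $a=(\sigma_0-T)/(d-1)$ and
$$K^T=\{b\in\mathcal B:\ b_1=e^{-\sigma_0},\ b_i\ge e^{da}b_1\text{ for }i\ge2\}\in\mathcal K .$$
Then $D_1(K^T)$ is the set $D$ of Lemma 3 with $j=1$ and $\sigma=\sigma_0$. Apply that lemma to $\nu_0$ and to $\mu$. Comparing the coefficients of $T^m$ gives
$$\lim_{T\to\infty}\frac{\kappa_1(K^T)}{\mu(D_1(K^T))}=\frac{f(\sigma_0)}{f^{(m)}(\sigma_0)}=\beta^{-m}e_m(u_d).\tag{10}$$

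*Step 3: balancing the margins.* Apply Lemma 2 to $\mu$ and $K^T$ to obtain $\nu$, and put $w_j=\mu(D_j(K^T))\in(0,\infty)$. Let $\eta=1/g(w)$ and $\alpha=\eta w\in\mathcal B$. The function $\Lambda(x)=\eta\,\nu(0,x/\alpha]$ is the distribution function of a homogeneous measure that gives mass $\eta w_j/\alpha_j=1$ to each set $\{z_j\le1\}$. By Lemma 1, it is the tail copula of some copula $C$.

We have $\Lambda\le\eta g$, with equality on $\alpha K^T$. Hence $\lambda^*(C)=\eta$ and $\alpha K^T\subseteq\mathcal B^*(C)$. Definition 1 gives $\kappa_1(\alpha K^T)=\kappa_1(K^T)/\alpha_1$, and so
$$\gamma_d\ge\eta\,\kappa(\mathcal B^*(C))\ge\frac{\eta\,\kappa_1(K^T)}{\alpha_1}=\frac{\kappa_1(K^T)}{w_1}.$$
By (10), $\gamma_d\ge\beta^{-m}e_m(u_d)$.

*Step 4: size of the bound.* For $u>0$, the ratio
$$\frac{e_k(u)}{e_{k-1}(u)}=1+\Bigl\{\sum_{i=1}^k\frac{k!}{(k-i)!}u^{-i}\Bigr\}^{-1}$$
is strictly decreasing in $k\ge1$. By (9), it equals $\beta$ when $k=m$ and $u=u_d$. Since $m\ge2$, multiplying over $k=1,\dots,m$ gives $e_m(u_d)>\beta^m$. For $d=4$ we have $u_4=(1+\sqrt7)/3$, and the bound is $(9/8)u_4^2=1+\sqrt7/4$.

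Finally, fix $\theta\in(0,1)$ and let $N$ be Poisson with mean $\theta d$. By the Chernoff bound, $\mathbb P(N\le m)\to1$ and $d\,\mathbb P(N=m)\to0$ as $d\to\infty$. For large $d$, the expression (9) is thus positive at $u=\theta d$, so $u_d>\theta d$. Therefore $e_m(u_d)\ge e^{\theta d}\,\mathbb P(N\le m)$. Since $\beta^{-m}\ge1/e$ and $\theta$ was arbitrary, $\liminf_{d\to\infty}\gamma_d^{1/d}\ge e$. ∎

### A.5 Theorem 5

*Proof of Theorem 5.* The cone over $\mathcal B_{\ge r}$ is $\{x\in E:\min_ix_i\ge rg(x)\}$. If $x$ and $y$ belong to it, then
$$\min_i(x\wedge y)_i\ge r\min\{g(x),g(y)\}\ge r\,g(x\wedge y).$$
So $\mathcal B_{\ge r}$ is tropically convex. Next, we show that
$$D_j(\mathcal B_{\ge r})=\{x\in E:\ x_j\le1,\ g(x\vee\mathbf 1)\le1/r\}.\tag{11}$$
If $x$ belongs to the right-hand side, then $x\vee\mathbf 1$ lies in the cone, has $j$th coordinate $1$ and dominates $x$. Conversely, let $s$ lie in the cone with $s_j=1$. Then $s\vee\mathbf 1\le s/\min_is_i$, so $g(x\vee\mathbf 1)\le1/r$ for all $x\le s$. This proves (11).

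Lemma 3 with $\mu=\nu_0$, $f=\exp$, $a=0$ and $T=\log(1/r)$ now gives
$$\kappa_j(\mathcal B_{\ge r})=\frac{L_{d-2}(\log r)}r,\qquad j=1,\dots,d.$$
Thus (ii) implies (iii) by Theorem 2(i). Clearly (i) implies (ii).

Assume (iii), and let $K\subseteq\mathcal B_{\ge r}$ be non-empty and compact. Then $\eta\kappa_j(K)\le\eta\kappa_j(\mathcal B_{\ge r})\le1$. By Theorem 1(ii), it suffices to show that $K$ is $j$-saturated whenever $\eta\kappa_j(K)=1$.

In that case the sets $D_j(K)\subseteq D_j(\mathcal B_{\ge r})$ have equal $\nu_0$-measure. They must coincide: since $D_j(K)$ is closed, a point of the difference would be the upper vertex of a small box contained in the difference.

By (11), a point $x$ with $x_j=1$ is flat if $x_i<1$ for some $i$, and also if $g(x\vee\mathbf 1)\ne1/r$. A $j$-corner therefore satisfies $x\ge\mathbf 1$ and $g(x)=1/r$. Such a point is maximal in $D_j(K)$, so it belongs to $K_j$. ∎

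### A.6 Corollary 1

*Proof of Corollary 1.* Suppose that $C$ exists. Monotonicity and homogeneity give $\eta=\Lambda(b;C)\le\lambda\max_jb_j$. Uniqueness of the maximizer gives $\lambda<\eta$, and (1) gives $\eta\le\min_jb_j$.

Conversely, assume the inequalities and put $\rho=\min_jb_j<1$. Since $g(b\wedge b_j\mathbf 1)\ge\rho$, formula (2) gives
$$\kappa_j(\{\mathbf 1,b\})=1+\frac{1-g(b\wedge b_j\mathbf 1)}{b_j}\le1+\frac{1-\rho}{\rho}=\frac1\rho\le\frac1\eta .$$
By Theorem 1(i), some copula $C_1$ with MTCM $\eta$ has both $\mathbf 1$ and $b$ as maximizers. In particular, $\lambda(C_1)=\eta$.

Let $C_0$ be the survival Marshall–Olkin copula with tail copula $\eta\min_j(x_j/b_j)$. It attains $(\eta,\{b\})$ and has TDC $\eta/\max_jb_j$. For $\theta\in[0,1)$, the mixture $(1-\theta)C_0+\theta C_1$ also attains $(\eta,\{b\})$. As $\theta$ varies, its TDC takes every value in $[\eta/\max_jb_j,\eta)$. ∎

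### A.7 Corollary 2

*Proof of Corollary 2.* Let $K$ be the set of permutations of $b$. For an exchangeable copula, $b\in\mathcal B^*(C)$ is equivalent to $K\subseteq\mathcal B^*(C)$. By Theorems 1(i) and 2(i), the required copula exists if and only if $\eta\kappa(K)\le1$.

Put $y=(b_2/b_1)^{1/3}$ and $z=(b_3/b_1)^{1/3}$, so that $1\le y\le z$. For each $j$, the rectangles in Definition 1 have side lengths $(y,z)$, $(1/y,z/y)$ or $(1/z,y/z)$, in either order. Their union is $\bigl((0,y]\times(0,z]\bigr)\cup\bigl((0,z]\times(0,y]\bigr)$. Hence
$$\kappa(K)=2yz-y^2=\frac2{b_1}-\Bigl(\frac{b_2}{b_1}\Bigr)^{2/3},$$
which proves the claim. ∎
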